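# A SIMPLE PROOF THAT COUNTERFACTUAL QUERIES FOR REGISTER AUTOMATA ARE TRACTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns formal explainability for automata that classify sequences of rational numbers. The main theorem of *Complexity of Formal Explainability for Sequential Models* states that counterfactual queries under Hamming distance, edit distance and Dynamic Time Warping take polynomial time for (1) deterministic interval automata and (2) deterministic register automata with a fixed number of registers. We give one short, elementary proof for both models and all three distances. We show that if a counterfactual exists, then one exists over an explicit alphabet of polynomial size. Over that alphabet the model is an ordinary finite automaton, and the classical shortest-path algorithm applies. Strict guards and unattained infima need no separate treatment.

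## 1 INTRODUCTION

Formal explainability asks for explanations of a classifier's decisions that come with a guarantee, and studies the cost of computing them (e.g. see Barceló et al. (2020)). A *counterfactual* explanation of the decision on an input $v$ is an input $w$, at distance at most $t$ from $v$, that receives the opposite decision. For Deterministic Finite Automata (DFA) and edit distance, finding one is the string correction problem solved by Wagner (1974). See Allauzen & Mohri (2009) for a shortest-path formulation, and Cuartas Granada et al. (2026) for other explanations of DFA.

Numeric data require an infinite alphabet. The paper *Complexity of Formal Explainability for Sequential Models* (henceforth CFE) states that counterfactual queries remain tractable for deterministic interval automata (its Theorem 1) and for deterministic $k$-register automata with fixed $k$ (its Theorem 2). For intervals, it computes edge weights by linear programming and tracks open endpoints with a flag. For registers, it rounds a counterfactual to the constants of the instance. This rounding assumes that all guards are weak inequalities, and strict guards are left to a one-line remark. However, strict comparisons arise even from weak guards when $v$ is accepted, since the negation of $\le$ is $>$. Example 1 shows that neither the rounding nor a flag on individual letters handles them.

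The closest later work is by Hong et al. (2025), who allow strict guards and a general class of costs. They encode the distance as a register automaton with an accumulator, take a product with the complemented model, and bound the data values. They then pass to a vertex of the closure of a polytope, and search a graph whose vertices carry tags for infinitesimal offsets. This decides whether a counterfactual exists at distance *less than* $t$. The query of CFE asks for distance *at most* $t$, so it also depends on whether the infimum is attained.

Our proof leaves the automaton alone and chooses the alphabet instead. It has two steps: (1) a counterfactual can be made short, and (2) a short counterfactual can be moved onto a small grid around the constants. The algorithm then runs the given automaton on actual numbers, so every path it finds is a real word with its exact alignment cost. It needs no linear programming, polytopes, closures, flags, infinitesimals or complement construction. The only outside result used is that shortest paths in a graph with non-negative weights can be found in polynomial time (Dijkstra, 1959).

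Several ingredients are known. Reducing the query to shortest paths is the plan of CFE and of Hong et al. (2025), and our final graph is essentially Wagner's. That a register automaton becomes a finite automaton over a finite alphabet goes back to Kaminski & Francez (1994). Invariance under increasing maps and the counting of order types are standard (e.g. see Bojańczyk (2019)). Step (2) is in the spirit of the near-integer runs used for weighted timed automata (Bouyer et al., 2007; 2008). What we add is a way to cut a loop without raising the cost, and a rounding that respects the bound $t$ exactly.

**Organization:** Section 2 defines the automata and distances. Section 3 defines the query and illustrates the difficulty. The proof is in Section 4, and Section 5 discusses its limitations.

## 2 PRELIMINARIES

**Register automata:** A *deterministic $k$-register automaton* ($k$-DRA) $\mathcal A$ has a finite set $Q$ of states, an initial state $q_0$, a set of accepting states, and $k$ registers holding rationals. Each transition has a guard and an update. A guard is a conjunction of comparisons ($<,\le,=,\ne,\ge,>$) among the registers, the current letter and rational constants. An update gives each register the value of a register, the current letter or a constant.

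A *configuration* consists of a state and $k$ register values. The initial one is $C_0=(q_0,0,\dots,0)$. For each configuration and letter, at most one transition is enabled. If none is, $\mathcal A$ keeps its register values and moves to a rejecting sink, which we count in $Q$. Thus reading $u\in\mathbb Q^*$ from $C$ leads to a unique configuration $C\cdot u$. The *class* of $u$ (accepted or rejected) is given by the state of $C_0\cdot u$. A *deterministic interval automaton* is a $0$-DRA.

**Increasing maps:** Throughout, "increasing" means strictly increasing. A map $h:\mathbb Q\to\mathbb Q$ acts on the letters of a word and on the register values of a configuration. If $h$ is increasing and fixes $0$ and the constants of $\mathcal A$, then

$$h(C)\cdot h(u)=h(C\cdot u). \tag{1}$$

This follows by induction on $|u|$, because guards only compare values and updates only copy them. In particular, $u$ and $h(u)$ have the same class. Any increasing map from a finite subset of $\mathbb Q$ into $\mathbb Q$ extends, piecewise linearly, to an increasing bijection of $\mathbb Q$.

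**Distances:** The letter cost $c(a,b)$ is either *absolute*, namely $|a-b|$, or *discrete*, namely $0$ if $a=b$ and $1$ otherwise. [The proof is unchanged if this $1$ is replaced by $\infty$.] Let $g\ge0$ be the rational cost of an insertion or deletion.

An *alignment* of $v=a_1\cdots a_n$ with $w=b_1\cdots b_m$ is a path from $(0,0)$ to $(n,m)$ made of *vertical* steps $(1,0)$, *horizontal* steps $(0,1)$ and *diagonal* steps $(1,1)$. Its points with first coordinate $i$ form *row* $i$. Some steps are *matches*, and a match ending at $(i,j)$ costs $c(a_i,b_j)$. Each distance has its own rule:

- *Hamming distance:* all steps are diagonal matches, and $c$ is discrete.
- *Edit distance:* diagonal steps are matches, and every other step costs $g$.
- *Dynamic Time Warping (DTW):* the first step is diagonal, and all steps are matches.

The distance $d(v,w)$ is the least total cost of an alignment obeying the rule, or $\infty$ if there is none. These are the three distances of CFE in a common notation.

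## 3 COUNTERFACTUAL EXPLANATIONS

**Counterfactual queries:** The input is a $k$-DRA $\mathcal A$, a word $v=a_1\cdots a_n$ and a rational bound $t\ge 0$. All numbers are in binary (CFE only requires a unary $t\in\mathbb N$). A *counterfactual* is a word $w\in\mathbb Q^*$ with $d(v,w)\le t$ whose class differs from that of $v$. A *witness* is such a word together with an alignment of cost at most $t$. We write $D$ for the set consisting of $0$, the constants of $\mathcal A$ and the letters of $v$.

**Example 1.** Take DTW with absolute cost, $v=(1,0)$ and $t=1$. The languages

$$L_{\le}=\{(x,y):0<x\le y<1\},\qquad L_{<}=\{(x,y):0<x<y<1\}$$

are recognized by $1$-DRA with $D=\{0,1\}$. Neither contains $v$ or any other word over $D$. On both, $d(v,(x,y))=1+(y-x)$ has infimum $1$. On both, each letter taken alone would do best at an excluded endpoint. Yet $(\frac12,\frac12)$ is a counterfactual for $L_\le$, while $L_<$ has none. $\square$

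## 4 A POLYNOMIAL-TIME ALGORITHM FOR COUNTERFACTUAL QUERIES

**Theorem 1** (Theorems 1 and 2 of CFE)**.** *Fix $k\ge0$. For $k$-DRA under Hamming distance, edit distance or DTW, one can decide in polynomial time whether a counterfactual exists, and output one if so. In particular, this holds for deterministic interval automata.*

Multiply all data values by a common denominator of $D\cup\{g,t\}$. For the absolute cost, multiply $g$ and $t$ by it too. This gives an equivalent instance of polynomial size. So we may assume that $D\subseteq\mathbb Z$, and that $g,t\in\mathbb Z$ if the cost is absolute. Put

$$R=|Q|\,(2|D|+6k)^k,\qquad N=(n+1)(R+1),$$

$$\Gamma=\{\,z+j/N^2 : z\in D,\ j\in\mathbb Z,\ |j|\le N\,\}.$$

For fixed $k$, the alphabet $\Gamma$ has polynomial size. We show that no other letters are needed.

### 4.1 SHORT COUNTERFACTUALS

Two configurations whose values are ordered alike can be glued by an increasing map, but that map could raise the cost. We avoid this by moving *both* configurations toward the letter of $v$ being matched.

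**Lemma 1.** *If there is a witness, then there is one with fewer than $N$ steps.*

*Proof.* Take a witness with the fewest steps. Let its word be $b_1\cdots b_m$, and put $C_j=C_0\cdot b_1\cdots b_j$. Suppose it has at least $N$ steps. Then some row $i$ contains $R+2$ consecutive points $(i,\ell),\dots,(i,\ell'+1)$, where $\ell'=\ell+R$. Put $a=a_i$, or $a=0$ if $i=0$. For $\ell<j\le\ell'$, the path enters and leaves $(i,j)$ horizontally. So the only step whose cost can depend on $b_j$ is the one entering $(i,j)$, which costs $c(a,b_j)$ or $g$.

Let $E$ consist of $D$ and the register values of $C_\ell$ and $C_{\ell'}$. The *type* of a configuration is its state together with the outcomes of all comparisons among its register values and the elements of $E$. If we insert the $k$ values one by one into the sorted list $E$, allowing ties, each has at most $2(|E|+k)\le2|D|+6k$ possible positions. Hence there are at most $R$ types, and $C_p$ and $C_{p'}$ have the same type for some $\ell\le p<p'\le\ell'$. Therefore some increasing bijection $\gamma$ of $\mathbb Q$ fixes $E$ pointwise and sends $C_p$ to $C_{p'}$. Define

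$$\alpha(x)=\text{whichever of }x,\ \gamma(x)\text{ is nearer to }a,\qquad \beta=\alpha\circ\gamma^{-1}.$$

Since $\gamma(a)=a$, we have $\alpha(x)=\min(x,\gamma(x))$ for $x\ge a$ and $\alpha(x)=\max(x,\gamma(x))$ for $x\le a$. So $\alpha$ and $\beta$ are increasing and fix $E$. Also, $\beta(x)$ is whichever of $\gamma^{-1}(x),x$ is nearer to $a$. Thus neither map moves any number away from $a$, and neither increases $c(a,\cdot)$. By (1),

$$C_\ell\ \xrightarrow{\ \alpha(b_{\ell+1}\cdots b_p)\ }\ \alpha(C_p)=\beta(C_{p'})\ \xrightarrow{\ \beta(b_{p'+1}\cdots b_{\ell'})\ }\ C_{\ell'}.$$

Replace $b_{\ell+1}\cdots b_{\ell'}$ by the shorter word displayed, and delete the corresponding $p'-p$ horizontal steps. The class is unchanged and no remaining step costs more. This is a witness with fewer steps, a contradiction. $\square$

### 4.2 A FINITE ALPHABET

**Lemma 2.** *If there is a witness, then there is one whose word lies in $\Gamma^*$.*

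*Proof.* Take a witness with fewer than $N$ steps, so that its word $w$ has fewer than $N$ letters. Mark these letters and the elements of $D$ on the number line. Call the segment between two consecutive marks a *gap*. The *load* of a gap is the number of matches $(i,j)$ for which the gap lies between $a_i$ and $b_j$. Then

$$\sum_{\text{matches }(i,j)}|a_i-b_j|=\sum_{\text{gaps}}\text{load}\times\text{length}. \tag{2}$$

Between each two consecutive elements of $D$, choose one gap of least load and call it *elastic*. Let $x_1,\dots,x_s>0$ be the lengths of all other gaps, including those outside $[\min D,\max D]$. Here $s$ equals the number of marks not in $D$, so $s<N$.

Keeping $D$ fixed, reset every $x_e$ to $1/N^2$ and let the elastic gaps absorb the change. Their lengths stay positive, since $D\subseteq\mathbb Z$ and $s/N^2<1$. So the marks keep their order, the loads are unchanged, and by (1) the new word has the class of $w$. Every mark is joined to an element of $D$ by at most $s$ non-elastic gaps, so the new word lies in $\Gamma^*$.

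It remains to bound the cost of the same alignment. A discrete cost is unchanged, because equalities between marks are preserved. For the absolute cost, note that the length of an elastic gap is an integer minus the sum of the $x_e$ lying between the same two elements of $D$. Substituting this into (2), the cost both before and after the move is

$$K+\kappa_1x_1+\dots+\kappa_sx_s.$$

Here $K$ is an integer that includes any insertion and deletion costs. The coefficient $\kappa_e$ is the load of gap $e$ minus the load of the corresponding elastic gap, if there is one. Our choice of elastic gaps gives $0\le\kappa_e<N$.

If every $\kappa_e$ is $0$, the cost is unchanged. Otherwise the old cost exceeded $K$, so $K<t$. As both are integers, $K+1\le t$. The new cost is at most $K+sN/N^2<K+1\le t$. $\square$

### 4.3 THE ALGORITHM

*Proof of Theorem 1.* Since $D\subseteq\Gamma$, the register values stay in $\Gamma$ while $\mathcal A$ reads a word over $\Gamma$. On such words, $\mathcal A$ is therefore a DFA with state set $Q\times\Gamma^k$.

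Form a graph with vertices $(i,C,b)$, where $0\le i\le n$, $C\in Q\times\Gamma^k$, and $b\in\Gamma$ records the last letter read. The possible edges from $(i,C,b)$ go to:

1. $(i+1,\,C,\,b)$, if $i<n$ (a vertical step);
2. $(i,\,C\cdot b',\,b')$, for each $b'\in\Gamma$ (a horizontal step);
3. $(i+1,\,C\cdot b',\,b')$, for each $b'\in\Gamma$, if $i<n$ (a diagonal step).

For Hamming distance, keep only the diagonal edges. For DTW, do so at the vertices with $i=0$. An edge into $(i',C',b')$ has weight $c(a_{i'},b')$ if its step is a match, and weight $g$ otherwise. The source is $(0,C_0,0)$. The targets are the vertices $(n,C,b)$ for which the state of $C$ gives the class opposite to that of $v$.

A path from the source to a target is exactly a word over $\Gamma$ of the opposite class together with an alignment, and its weight is the cost of that alignment. By Lemma 2, a counterfactual exists if and only if some such path has weight at most $t$.

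The graph has $(n+1)|Q||\Gamma|^{k+1}$ vertices, and its weights are non-negative rationals of polynomial bit length. Dijkstra's algorithm thus answers the query in polynomial time. If the answer is yes, the letters read along a shortest path form a counterfactual, once the initial scaling is undone. $\square$

**Remark.** The same graph answers the query $d(v,w)<t$. The cut in Lemma 1 never raises the cost, and the move in Lemma 2 either preserves the cost or leaves it below $t$.

## 5 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

**Summary and Discussion:** A counterfactual query for a $k$-DRA reduces to the same query for a DFA over the alphabet $\Gamma$. The reduction uses only the invariance (1), which is why it does not distinguish weak from strict guards, acceptance from rejection, or intervals from registers.

The price is a larger polynomial. Our graph has size polynomial of degree $O(k^2)$ in the input, whereas the graphs of CFE and Hong et al. (2025) have size polynomial of degree $O(k)$. The theorem of Hong et al. also covers costs beyond the three distances treated here.

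**Future work:** Two questions remain. Firstly, can a smaller alphabet bring the degree down to $O(k)$ with an equally short proof? Secondly, does the method decide the query "at most $t$" for all the accumulator costs of Hong et al. (2025)?

## REFERENCES

C. Allauzen and M. Mohri. Linear-space computation of the edit-distance between a string and a finite automaton. arXiv:0904.4686, 2009.

P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *NeurIPS*, 2020.

M. Bojańczyk. *Slightly Infinite Sets*. Book draft, 2019.

P. Bouyer, T. Brihaye, V. Bruyère, and J.-F. Raskin. On the optimal reachability problem of weighted timed automata. *Formal Methods in System Design*, 31, 2007.

P. Bouyer, E. Brinksma, and K. G. Larsen. Optimal infinite scheduling for multi-priced timed automata. *Formal Methods in System Design*, 32:3–23, 2008.

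[CFE] *Complexity of Formal Explainability for Sequential Models*. Manuscript, authors not listed.

J. Cuartas Granada, A. Ignatiev, and P. J. Stuckey. A formal framework for the explanation of finite automata decisions. arXiv:2602.13351, 2026.

E. W. Dijkstra. A note on two problems in connexion with graphs. *Numerische Mathematik*, 1:269–271, 1959.

C.-D. Hong, H. Jiang, A. W. Lin, O. Markgraf, J. Parsert, and T. Tan. Synthesis and verification of register automata over data sequences. arXiv:2511.19100, 2025.

M. Kaminski and N. Francez. Finite-memory automata. *Theoretical Computer Science*, 134(2):329–363, 1994.

R. A. Wagner. Order-$n$ correction for regular languages. *Communications of the ACM*, 17(5):265–268, 1974.
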